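# Popularity on the Random Roommate Diversity Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the roommate diversity problem, $n$ red and blue agents are divided into rooms of size $s$, and each agent cares only about the number of red agents in its room. An outcome is popular if no other outcome beats it in a head-to-head vote. Ge and Itoh showed that a popular outcome always exists for $s=2$, that it may fail to exist for $s=3$, and that deciding existence is co-NP-hard in general.

We ask how large the minority colour can be before popular outcomes disappear. Our first two results assume that the agents draw strict rankings independently and uniformly at random, and that $n\to\infty$.

- For $5\le s\le n^{1/12}$, with high probability the popular outcomes are exactly the *isolating* ones. These put every minority agent alone with $s-1$ majority agents, each of whom prefers this to a single-coloured room. Existence therefore has a sharp threshold at minority share $1/(2s-1)$.
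- For $s=3$ and $s=4$, popular outcomes vanish at the share $1/(2s-1)$ as well, but reappear at larger shares. We determine all the transition points.
- One part of the structure needs no randomness. Let $s\ge7$, and suppose that rankings are strict and that, in each colour, every possible list of three top choices is held by at least $3s^7$ agents. Then every popular outcome is isolating or uses all but at most two of the $s+1$ room compositions.

## 1 Introduction

Boehmer and Elkind [2] introduced the roommate diversity problem as a fixed-size counterpart of hedonic diversity games [3]. It describes tasks such as dividing local and international students into project teams, when a student cares about the composition of a team and not about who is in it.

Ge and Itoh [7] studied popularity, a notion due to Gärdenfors [6], in this model. They proved that a popular outcome exists when $s=2$, gave a game with $s=3$ that has none, and showed that existence is co-NP-hard to decide. Their negative examples use carefully chosen numbers of agents of each colour. This leaves open whether an ordinary population has a popular outcome, how the answer depends on the balance between the colours, and what such an outcome does with the minority.

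The closest earlier results concern house allocation. Mahdian [12] found that a random instance has a popular matching when the ratio of houses to agents exceeds approximately $1.42$, and has none below this ratio. Itoh and Watanabe [8] treated weighted agents, and Ruangwises and Itoh [13] treated incomplete lists. In these models the supply of houses is given. Here the agents also vote on which rooms to form, and a mixed room offers seats to the two colours in a fixed proportion. Random hedonic games [4] and random roommate instances [5] have been analysed for stability notions. We know of no earlier analysis of popularity in random roommate diversity games.

We use two ideas from the theory of popular matchings. Certifying popularity by linear programming goes back to Kavitha, Mestre and Nasre [10], and our seat prices are analogous to the levels of Kavitha et al. [9]. Observation 6 is a version of the first-choice/second-choice structure of Abraham et al. [1].

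### 1.1 Our results

Let $\rho\le 1/2$ be the limiting share of the minority, and let the strict rankings be independent and uniform. Define $T_s$ as in Table 1.

| Room size | $T_s$ |
|---|---|
| $s=3$ | $[0,\frac15]\cup[\frac38,\frac37]\cup[\frac7{15},\frac12]$ |
| $s=4$ | $[0,\frac17]\cup[\frac9{29},\frac37]$ |
| $s\ge5$ | $[0,\frac1{2s-1}]$ |

**Table 1.** Minority shares that admit popular outcomes, up to the transition points.

- For fixed $s\ge3$, a popular outcome exists with high probability if $\rho$ lies in the interior of $T_s$ relative to $[0,\frac12]$. If $\rho\notin T_s$, then with high probability every outcome loses some vote by a margin of $\Omega(n)$ (Theorem 14). In particular, when the colours are equally numerous, rooms of size three typically admit a popular outcome and rooms of any larger fixed size do not.
- For $5\le s\le n^{1/12}$ and any split between the colours, the popular outcomes are with high probability exactly the isolating ones (Theorem 11). A single count then decides existence, and the transition is Gaussian.
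- For $s\ge7$ and any strict profile in which each possible list of three top choices occurs at least $3s^7$ times in each colour, a popular outcome is isolating or omits at most two room compositions. The number two is best possible (Theorem 8).

## 2 Preliminaries

### 2.1 Roommate Diversity Problem

A game consists of a set $R$ of red agents, a set $B$ of blue agents, a room size $s$ dividing $n=|R|+|B|$, and the agents' preferences. An *outcome* is a partition of the agents into rooms of size $s$. A room has *kind* $j$ if it contains exactly $j$ red agents. The kinds $1,\dots,s$ are *feasible* for red, and the kinds $0,\dots,s-1$ are feasible for blue.

Throughout, $s\ge3$ and each agent has a strict ranking of its $s$ feasible kinds. *Exchanging the colours* swaps $R$ with $B$ and kind $j$ with kind $s-j$.

The *census* of an outcome is $(y_0,\dots,y_s)$, where $y_j$ counts the rooms of kind $j$. Suppose that agents are assigned to kinds so that kind $j$ receives $jy_j$ red and $(s-j)y_j$ blue agents, for integers $y_j$. Then some outcome realises this assignment. We may therefore describe changes to an outcome as moves of agents between kinds.

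### 2.2 Popularity

The vote $v_x(j,i)$ of agent $x$ is $1$ if $x$ prefers kind $j$ to kind $i$, is $0$ if $j=i$, and is $-1$ otherwise. Let $\phi(\pi',\pi)$ be the sum of the agents' votes for their kinds in $\pi'$ against their kinds in $\pi$. The *margin* of $\pi$ is $\max_{\pi'}\phi(\pi',\pi)$, as in [11]. An outcome is *popular* if its margin is $0$.

We will give a price $a_j$ to a red seat and a price $b_j$ to a blue seat in a room of kind $j$. We write $p_j$ when a statement applies to either colour. For real numbers $\lambda,\mu$, put
$$c_j=j\lambda+(s-j)\mu .$$
The *room inequality* for kind $j$ is
$$ja_j+(s-j)b_j\le c_j, \tag{1}$$
where a term with coefficient zero is omitted. The *slack* of an agent $x$ in kind $i$ is $\max_j\,(v_x(j,i)-p_j+p_i)$, taken over its feasible kinds.

**Lemma 1.** *If (1) holds for every kind, with equality for the kinds used by $\pi$, then the margin of $\pi$ is at most the total slack of the agents.*

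*Proof.* The seats of $\pi$ have total price $\lambda|R|+\mu|B|$, and the seats of any outcome $\pi'$ cost at most this much. An agent's vote for $\pi'$ is at most its slack plus the increase in the price of its seat. Sum over the agents. ∎

### 2.3 Random Games

In the *random game*, the sizes $|R|\le|B|$ are given and each agent draws its ranking independently and uniformly. Both $s$ and $|R|$ may depend on $n$. An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$.

We use two standard results besides linear programming duality.

- Chernoff's bound: a binomial variable $X$ satisfies $\Pr[|X-\mathbb EX|>\eta\,\mathbb EX]\le2e^{-\eta^2\mathbb EX/3}$ for $0<\eta<1$.
- Helly's theorem: finitely many convex sets in the plane have a common point if every three of them do.

## 3 Isolating Outcomes

Call a blue agent *willing* if it prefers kind $1$ to kind $0$. An outcome is *isolating* if all its rooms have kind $0$ or $1$ and every blue agent in kind $1$ is willing. Such an outcome exists if and only if at least $(s-1)|R|$ blue agents are willing.

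**Lemma 2.** *Every isolating outcome is popular.*

*Proof.* Take $\lambda=s-1$ and $\mu=0$. Put $a_1=b_0=0$ and $b_1=1$, and put $a_j=1$ and $b_j=2$ for $j\ge2$. Then (1) is an equality for $j\le1$, and for $j\ge2$ it reads $2s-j\le j(s-1)$, which holds. Every agent has slack $0$, so Lemma 1 applies. ∎

**Lemma 3.** *A popular outcome $\pi$ is isolating if it satisfies one of the following conditions.*

1. *At least $s^2$ willing agents are in kind $0$.*
2. *For each colour and each kind $j\ge2$ feasible for it, kind $1$ contains at least $2s$ agents of that colour who prefer $j$ to $1$.*

*Proof.* Under each condition we give a winning change whenever $\pi$ is not isolating.

1. Suppose that a room has kind $j\ge2$. Move its red agents to kind $1$, together with $j(s-1)$ willing agents from kind $0$, and move its blue agents to kind $0$. Kind $0$ loses $(j-1)s$ agents in total, so the result is an outcome. At least $2(s-1)>s$ agents gain and at most $s$ lose.

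   If an unwilling blue agent is in kind $1$, swap it with a willing agent in kind $0$. Both gain.

2. Consider the following *basic move*. From kind $1$, take two red and $s-2$ blue agents who prefer $2$ to $1$, and form a room of kind $2$. Take $s$ further blue agents from kind $1$ and form a room of kind $0$. This removes two rooms of kind $1$. The first $s$ agents gain, and only the last $s$ can lose.

   If kind $1$ contains an unwilling blue agent, include it among the last $s$. The move then wins.

   If a blue agent $x$ is in a kind $j$ with $2\le j<s$, include among the last $s$ an agent who prefers $j$ to $1$. Give that agent the seat of $x$, and send $x$ to the new room of kind $0$. At least $s+1$ agents gain and at most $s$ lose.

   Finally, suppose that a room has kind $s$. Form a room of kind $2$ and a room of kind $s-1$ from $s+1$ red and $s-1$ blue agents in kind $1$, all preferring their new kind. Move the $s$ members of the all-red room to kind $1$. Kind $1$ loses exactly one room, at least $2s$ agents gain, and at most $s$ lose. ∎

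## 4 Seat Prices

This section provides a partial converse of Lemma 1. We first obtain prices that satisfy any four prescribed room inequalities, and then combine them with Helly's theorem. Working with four kinds at a time keeps the required population polynomial in $s$.

Fix an integer $\ell\ge1$ and put $M=\ell s^5$. A game is *$\ell$-rich* if, for each colour, every ordered triple of distinct feasible kinds begins the rankings of at least $3s^2M=3\ell s^7$ agents of that colour. In Sections 4 and 5 the game is $\ell$-rich and $\pi$ has margin less than $\ell$.

A kind is *open* if $\pi$ has at least $M$ rooms of that kind, and *closed* otherwise. For a given colour, an open kind $i$ *envies* a kind $j$ if at least $M$ agents of that colour in kind $i$ prefer $j$ to $i$. Statements about one colour always refer to its feasible kinds.

An agent is *regular* if its kind is open and envies, for its colour, every kind that the agent prefers to it. In each colour, at most $s^2M$ agents are in closed kinds and at most $s^2M$ others are irregular. Hence every triple begins the rankings of at least $s^2M$ regular agents.

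**Lemma 4.** *For every set $C$ of at most four kinds, there are $\lambda,\mu$ and prices such that:*

- *(a) inequality (1) holds for $j\in C$, with equality if $j$ is open;*
- *(b) for each colour, open kinds have prices in $[0,1]$ and closed kinds have prices at least $1$; an open kind has price $0$ if it envies an open kind, and price $1$ if it is envied;*
- *(c) for each colour, $p_j\ge p_i+1$ whenever $i$ envies $j$.*

*Proof.* For each colour, each open kind $i$ and each kind $j\ne i$, introduce a variable $z_{ij}\ge0$. It counts agents moving from $i$ to $j$. Give it weight $w_{ij}=1$ if $i$ envies $j$, and $w_{ij}=-1$ otherwise. For $j\in C$ introduce a variable $d_j$, which must be nonnegative if $j$ is closed. Put $d_j=0$ for $j\notin C$. Require the net inflow into kind $j$ to be $jd_j$ for red and $(s-j)d_j$ for blue.

We claim that $\sum w_{ij}z_{ij}\le0$ on this cone, where the sum covers both colours. Suppose not, and restrict the signs of the $d_j$ to those of a point of positive weight. The resulting pointed cone has an extreme ray of positive weight. By Cramer's rule, this ray contains an integer vector whose nonzero entries are, up to sign, minors of the constraint matrix.

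The $z$-columns form the incidence matrix of a directed graph, which stays totally unimodular when unit columns are appended. Up to sign, each of the at most four $d$-columns is a sum of $s$ unit vectors. By multilinearity, every minor has absolute value at most $s^4$.

Multiply the integer vector by $\ell$. It then moves at most $M$ agents of each colour out of each open kind. Every open kind has at least $M$ agents of each feasible colour, and every instance of envy is witnessed by at least $M$ agents. We can therefore choose distinct agents greedily so that all those moving along arcs of weight $1$ gain. The resulting outcome beats $\pi$ by at least $\ell$, a contradiction. This proves the claim.

Linear programming duality now gives prices with $p_j-p_i\ge w_{ij}$, and with $ja_j+(s-j)b_j\le0$ for $j\in C$, with equality for open $j$. Add a constant $\lambda$ to the red prices and a constant $\mu$ to the blue prices so that, in each colour, the least price of an open kind is $0$. Then (a) and (c) hold.

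Since $w_{ij}\ge-1$, open kinds have prices at most $1$. Every closed kind is the first choice of a regular agent of each feasible colour, and so is envied. The rest of (b) follows from (c). ∎

**Lemma 5.** *After exchanging the colours if necessary, the open kinds are $0,1,\dots,J$ for some $1\le J\le s$. Moreover, there are $\lambda,\mu$ and prices for the kinds up to $\min(J+1,s)$ such that:*

- *(P1) inequality (1) holds for these kinds, with equality for the open ones;*
- *(P2) for each colour, the prices of open kinds lie in $[0,1]$ and their minimum is $0$, while $p_{J+1}\ge1$ if $J+1$ is feasible;*
- *(P3) for each colour, $p_j\ge p_i+1$ if $i$ envies $j$ and either $j$ is open or $(i,j)=(J,J+1)$.*

*Proof.* Some kind is open, since regular agents exist. If some kind is closed, choose two adjacent kinds of which exactly one is open. Exchange the colours if necessary so that these are an open kind $J$ and a closed kind $J+1$. Make $\{J,J+1\}$ one *block*, and make every other kind a block by itself. If no kind is closed, put $J=s$ and use singleton blocks only.

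For a block $X$, let $H_X$ be the set of pairs $(\lambda,\mu)$ for which the kinds in $X$ can be priced so as to satisfy (a) and (b) of Lemma 4. For the block $\{J,J+1\}$ we also require (c) for $(i,j)=(J,J+1)$. Each $H_X$ is a projection of a polyhedron, and hence convex. Three blocks contain at most four kinds, so any three of these sets intersect by Lemma 4.

By Helly's theorem all the sets $H_X$ have a common point. Fix one, and choose corresponding prices in each block. They satisfy (P1) and (P3), because (b) implies (P3) for two open kinds.

Suppose that a kind is closed. Open kinds have $c_j\le s$ and closed kinds have $c_j\ge s$. Take a colour for which both $J$ and $J+1$ are feasible, and a regular agent of that colour whose ranking begins $J+1,J$. This agent shows that $J$ envies $J+1$ or that some open kind envies $J$. In both cases
$$p_{J+1}\ge1+\min\{p_i: i\text{ open}\}. \tag{2}$$

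If $c_J=c_{J+1}$, then $c_j=s$ for all $j$ and all prices equal $1$, contrary to (2). So $c_j$ is strictly increasing, and the open kinds are exactly $0,\dots,J$. A regular red agent exists, so $J\ge1$. Thus (2) holds for every colour for which $J+1$ is feasible.

Finally, subtract the least red price of an open kind from $\lambda$ and from all red prices, and do the same for blue and $\mu$. This preserves (P1), (P3) and (2), and gives (P2). ∎

We fix these prices. For a given colour, call an open kind *free* if its price is $0$, *full* if its price is $1$, and *intermediate* otherwise. Properties (P2) and (P3) give the following.

**Observation 6.** *If a regular agent is not in its best open kind, then its own kind is free and every open kind that it prefers is full. In particular, it is in its best open kind among those that are not full.*

## 5 Missing Kinds

We now show that an outcome with a closed kind has one of three shapes.

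**Lemma 7.** *Suppose that $J<s$ in Lemma 5. Then one of the following holds.*

1. *$J=1$ and $b_1>0$. If $\pi$ is popular, then it is isolating.*
2. *$J=s-1$, $\lambda=1$, $a_J=1$ and $b_J<1$.*
3. *$J\ge2$, $a_J>0$ and $J(s-J-1)\le s$. For blue, kind $0$ is the only free kind and kind $1$ is intermediate.*

*Proof.* We have $c_{J+1}\ge s$, whereas a kind that is free for some colour has $c_j<s$. Hence $c_j$ is strictly increasing, that is, $\lambda>\mu$. Since $s\lambda=c_s\ge c_{J+1}$, we have $\lambda\ge1$, with equality only if $J=s-1$. By (P1), $b_0=\mu$ and
$$b_j=\mu+\frac{j(\lambda-a_j)}{s-j}\qquad(1\le j\le J). \tag{3}$$

**Case 1: $J=1$.** Then $a_1=0$, so $b_1>0$. Suppose that $\pi$ is popular and that the first condition of Lemma 3 fails. All regular red agents are in kind $1$, including at least $2s$ with any given first choice. For $2\le j<s$, at least $s^2M$ regular blue agents have rankings beginning $j,1,0$. They are willing, so fewer than $s^2$ of them are in kind $0$, and at least $2s$ are in kind $1$. Thus the second condition of Lemma 3 holds.

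**Case 2: $J\ge2$ and $\lambda=1$.** Then $J=s-1$. Since $b_J=\mu+(s-1)(1-a_J)\le1$, we have $a_J>0$. Now $a_s\le\lambda<a_J+1$, so $J$ does not envy $s$ for red. A regular red agent whose ranking begins $s,J$ is therefore not in kind $J$. Observation 6 gives $a_J=1$, and then $b_J=\mu<1$.

**Case 3: $J\ge2$ and $\lambda>1$.** By (3), $b_j>b_0$ for $1\le j\le J$. So $0$ is the only free blue kind, and $\mu=0$. From $J\lambda=c_J\le s$ we obtain $\lambda\le s/J\le s/2$. Hence $0<b_1\le\lambda/(s-1)<1$.

If $J+1<s$, consider a regular blue agent whose ranking begins $J+1,J,1$. Since kind $1$ is intermediate, Observation 6 forces this agent to be in kind $J$. Thus $b_{J+1}\ge b_J+1$. Whether or not $J+1<s$, it follows that
$$\begin{aligned}\lambda=c_{J+1}-c_J&\ge(J+1)+(s-J-1)(b_J+1)-Ja_J-(s-J)b_J\\&=s-Ja_J-b_J\ \ge\ s-1-Ja_J.\end{aligned}$$
As $\lambda\le s/2<s-1$, this gives $a_J>0$. As $a_J\le1$ and $\lambda\le s/J$, it also gives $J(s-J-1)\le s$. ∎

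**Theorem 8.** *Let $s\ge7$ and let the rankings be strict. Suppose that, for each colour, every ordered triple of distinct feasible kinds begins the rankings of at least $3s^7$ agents. Then every popular outcome is isolating, possibly after exchanging the colours, or contains rooms of at least $s-1$ different kinds. The bound $s-1$ cannot be increased.*

*Proof.* Apply Lemmas 5 and 7 with $\ell=1$. Only the third alternative of Lemma 7 needs an argument. Let $k=s-J$ be the number of closed kinds. The inequality $J(k-1)\le J+k$ is equivalent to $(J-1)(k-2)\le2$. If $k\ge3$, then $(J,k)$ is $(2,3)$, $(2,4)$ or $(3,3)$, and so $s\le6$. Hence $k\le2$.

For sharpness, take many rooms of each of the kinds $0,\dots,s-2$, and choose rankings as follows. Every blue agent ranks its own kind first among $0,\dots,s-2$. Every red agent outside kind $1$ ranks its own kind first. Red agents in kind $1$ are unrestricted. These rules allow every ranking to occur as often as we wish.

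Put $\lambda=s/(s-2)$ and $\mu=0$. Let $a_1=0$ and let all other red prices be $1$. Let
$$b_0=0,\qquad b_1=\frac{\lambda}{s-1},\qquad b_j=\frac{j(\lambda-1)}{s-j}\quad(2\le j\le s-2),\qquad b_{s-1}=2.$$
Inequality (1) holds, with equality for $j\le s-2$. All prices except $b_{s-1}$ lie in $[0,1]$, and every slack is $0$. The outcome is popular by Lemma 1. ∎

## 6 Random Preferences

With uniform rankings we can count the agents that Observation 6 sends to each kind. For $s\ge5$, these counts exclude every shape except the first one in Lemma 7.

### 6.1 Typical Games

Assume that $s\le n^{1/12}$ and $t:=|R|/|B|\in[\frac1{4s},1]$. A *class* consists of all agents of one colour who satisfy a condition of one of two forms:

- the ranking begins with a given triple;
- for given sets of feasible kinds $U\subseteq O$, the best kind in $O$ and the best kind in $U$ are two given kinds, possibly equal.

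Each colour has at least $n/(8s)$ agents. A class that can be nonempty therefore has expected size at least $n/(8s^4)$. For the second form, the expected size is at least $n/(8s^3)$.

Call the game *typical* if every class has size within a factor $1\pm1/(sn^{1/12})$ of its expectation. There are at most $2(s^3+3^ss^2)$ classes, and by Chernoff's bound each fails with probability at most $2\exp(-n^{1/3}/24)$. So the random game is typical with high probability.

For Lemmas 9 and 10, consider a sequence of typical games with $n\to\infty$, together with outcomes $\pi$ of margin less than $\ell$, where $\ell s^{11}=o(n)$. These games are eventually $\ell$-rich. All assertions are for large $n$, and we pass to subsequences when distinguishing cases. We write
$$x\lesssim y\quad\text{for}\quad x\le(1+o(1/s))\,y.$$
In particular, $1+1/s\lesssim1$ is false.

Let $R_j$ and $B_j$ be the numbers of red and blue agents in kind $j$. For a colour $X\in\{R,B\}$, let $m_X$ be $|X|$ divided by the number of its open kinds. Let $N_X$ be the number of its open kinds that are not full, and let $I_X$ be the number of its intermediate kinds. For an open kind $j$, Observation 6 gives:

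- **(M1)** If $p_j>0$, then $X_j\lesssim m_X$. If $p_j<1$, then $X_j\gtrsim m_X$.
- **(M2)** If $p_j<1$, then $X_j\lesssim|X|/N_X$.
- **(M3)** If $p_j=1$, then $X_j\gtrsim m_XI_X/N_X$.

Here (M1) counts the agents whose best open kind is $j$, and (M2) counts those whose best non-full open kind is $j$. For (M3), a regular agent whose best open kind is $j$ must be in $j$ if its best non-full open kind is intermediate. The irregular agents number $O(\ell s^7)=o(n/s^4)$, so they are absorbed in the error term.

### 6.2 Outcomes with a Closed Kind

**Lemma 9.** *If some kind is closed, then the open kinds are $0$ and $1$, with no exchange of colours, and $t\lesssim1/(2s-2)$. If in addition $\pi$ is popular, then it is isolating.*

*Proof.* Name the colours as in Lemma 5, and consider the alternatives of Lemma 7.

1. By (M1), $(s-1)|R|\lesssim B_1\lesssim|B|/2$. So red is the smaller colour, the colours were not exchanged, and the claims follow.

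2. Let $z$ be a free red kind. Then $z\le s-2$, and $b_z>0$ by (3). By (M1),
$$\frac{s-2}2\ge\frac{R_z}{B_z}\gtrsim\frac{m_R}{m_B}\gtrsim\frac{R_J}{B_J}=s-1,$$
which is impossible.

3. We have $I_B=N_B-1\ge1$. Hence $B_J\gtrsim m_B/2$, by (M1) or (M3). Since $a_J>0$,
$$m_R\gtrsim R_J\gtrsim\frac{Jm_B}{2(s-J)}.$$
Also $R_1+\dots+R_J\gtrsim Jm_R$. As $R_J\lesssim m_R$, and $b_j>0$ for $1\le j<J$, we get
$$m_R\lesssim\frac1{J-1}\sum_{j=1}^{J-1}R_j\lesssim\frac1{J-1}\sum_{j=1}^{J-1}\frac{jm_B}{s-j}\le\frac{Jm_B}{2(s-J+1)}.$$
Together these give $1+1/(s-J)\lesssim1$, which is impossible. ∎

### 6.3 Outcomes with All Kinds Open

Put $W_3=[\frac35,\frac34]\cup[\frac78,1]$ and $W_4=[\frac9{20},\frac34]$.

**Lemma 10.** *If all kinds are open, then $s\in\{3,4\}$ and $t$ is within $o(1)$ of $W_s$.*

*Proof.* Measure numbers of agents and rooms in units of $|B|/s$. Then $m_B=1$ and $m_R=t$, and the two colours have total sizes $s$ and $st$. We have $\lambda=a_s$ and $\mu=b_0$, both in $[0,1]$. For $0<j<s$, (M1) and $t\lesssim1$ give
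$$a_j>0\text{ and }b_j<1\quad\Longrightarrow\quad\frac j{s-j}\lesssim t,\ \text{ and hence }\ j\le \frac s2. \tag{4}$$

*We may assume $\mu<1$.* If $\mu=1$, a free blue kind $j$ has $a_j=\lambda+(s-j)/j\in(0,1]$, so $j\ge s/2$. By (4) we obtain $j=s/2$, $t\gtrsim1$ and $\lambda=0$. Exchange the colours. This makes $\mu=0$, changes $t$ by $o(1)$, and preserves $t\lesssim1$.

*We have $b_{s-1}=1$.* Otherwise (4) gives $a_{s-1}=0$, so $(s-1)\lambda\le c_{s-1}=b_{s-1}<1$. Then neither $s-1$ nor $s$ is full for red. By (M1) and (M2), $s-1\lesssim R_{s-1}\lesssim s/2$, a contradiction.

Consequently $c_{s-1}\ge1>\mu$, and so $\lambda>0$.

**Case 1: no blue kind is intermediate.** Then $\mu=0$. For $0<j<s$ we have $a_j=\lambda$ if $b_j=0$, and $a_j=\lambda-(s-j)/j$ if $b_j=1$.

Let $h$ be a free red kind. Then $h<s$, $b_h=1$ and $\lambda=(s-h)/h$, so $h\ge s/2$. Red prices are nonnegative, so $b_j=0$ for $j<h$. By (4), $b_j=1$ for $h<j<s$. Thus $N_B=h$. Applying (4) to kind $h-1$ and (M2) to blue kind $1$ gives
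$$t\gtrsim\frac{h-1}{s-h+1},\qquad R_1\lesssim\frac s{h(s-1)}. \tag{5}$$

**1.1. $h>s/2$.** Then $\lambda<1$, and no red kind is full. By (M1) and (M2), $t\lesssim R_j\lesssim t$ for every $j\ge1$. Now (5) yields
$$\frac{s-1}{s+1}\lesssim t\lesssim\frac{2s}{(s+1)(s-1)}.$$
This forces $s=3$, $h=2$ and $t\lesssim3/4$. All regular willing agents are in kind $1$ or $2$. Hence $3/2\lesssim B_1+B_2\lesssim2t+t/2$, and $t\gtrsim3/5$.

**1.2. $h=s/2$.** Then $\lambda=1$. The non-full red kinds are $h,\dots,s-1$, and all except $h$ are intermediate. By (M3), $R_1\gtrsim t(h-1)/h$. So (5) yields
$$\frac{h-1}{h+1}\lesssim t\lesssim\frac{2h}{(h-1)(2h-1)}.$$
For $h\ge4$ the left side is at least $3/5$ and the right side is at most $8/21$. Two room sizes remain.

- Let $s=6$. Then $t\lesssim3/5$. Consider the blue agents whose first choice is $2$, $4$ or $5$ and whose best kind in $\{0,1,2\}$ is $2$. Their total size is asymptotically $5/3$, and the regular ones are in kinds $2$, $4$ and $5$. These kinds have positive red prices, so
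$$\tfrac53\lesssim B_2+B_4+B_5\lesssim2t+\tfrac t2+\tfrac t5.$$
Thus $t\gtrsim50/81>3/5$, a contradiction.

- Let $s=4$. Regular willing agents with first choice $1$ or $3$ are in kinds $1$ and $3$. Hence $3/2\lesssim B_1+B_3\lesssim3t+t/3$, and $t\gtrsim9/20$.

  A regular blue agent in kind $1$ or $2$ either has first choice $1$ or $2$, or is willing and has first choice $3$. Hence $B_1+B_2\lesssim5/2$. Also $B_2\lesssim1$ and $R_3,R_4\lesssim t$, so
$$2t\lesssim R_1+R_2=\tfrac13(B_1+B_2)+\tfrac23B_2\lesssim\tfrac32.$$
Thus $t\lesssim3/4$.

**Case 2: some blue kind is intermediate.** By (M3) and $N_B\le s-1$,
$$R_{s-1}=(s-1)B_{s-1}\gtrsim\frac{(s-1)I_B}{N_B}\ge I_B\ge1. \tag{6}$$
We first show that $N_B=s-1$, $I_B=1$ and $t>1/2$.

- If $a_{s-1}>0$, then $R_{s-1}\lesssim t\lesssim1$. All three claims follow from (6), and indeed $t\gtrsim1$.
- If $a_{s-1}=0$, then $(s-1)\lambda+\mu=1$. For $j\le s-2$ this gives $c_j=(s-j)-s\lambda(s-1-j)<s-j$. So $N_B=s-1$. Moreover, no kind $j\ge s/2$ is full for red: use $c_j<j$ when $j\le s-2$, together with $a_{s-1}=0$ and $a_s=\lambda\le1/2$. By (M2), $R_{s-1}\lesssim2st/(s+1)$. Now (6) gives $I_B=1$ and $t>1/2$.

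Next we show that $a_1=1$. By (M2) for blue,
$$R_1\lesssim s/(s-1)^2. \tag{7}$$
If $a_1<1$, then $t\lesssim s/(s-1)^2$. For $s\ge4$ this contradicts $t>1/2$. For $s=3$ it gives $t\lesssim3/4$, so $a_2=0$ and no red kind is full. Then (M2) gives $R_2\lesssim t$, contrary to (6).

**2.1. The intermediate blue kind is not $0$.** Then $\mu=0$ and $\lambda=c_1\ge a_1=1$, so $c_j=j$ for all $j$. Hence $a_{s-1}=(s-2)/(s-1)>0$, and therefore $t\gtrsim1$. A free red kind $z$ satisfies $z\le s-2$, so it is not full for blue. Thus $0<b_z=z/(s-z)<1$. By (M1),
$$1\lesssim R_z\lesssim\frac z{s-z}\le\frac{s-1}{s+1},$$
a contradiction.

**2.2. The intermediate blue kind is $0$.** The kinds $j=1,\dots,s-2$ are free for blue, and have $a_j=\lambda+\mu(s-j)/j>0$. By (4), $(s-2)/2\lesssim t$, so $s\le4$. Since $a_1=1$ and $\mu>0$, we have $0<\lambda<1$.

If $s=4$, then $t\gtrsim1$, and the red kinds $2$ and $4$ are intermediate. Hence $R_2,R_4\lesssim1$, and $R_3\lesssim4/3$ by (M1) or (M2). With (7), the total red size satisfies $4t\lesssim34/9$, a contradiction.

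If $s=3$, then $R_3=t+o(1)$ and $B_0=1+o(1)$. Counting the two colours gives $y_1+2y_2=2t+o(1)$ and $2y_1+y_2=2+o(1)$. So $R_2=2y_2=(8t-4)/3+o(1)$, and (6) yields $t\ge7/8-o(1)$. ∎

### 6.4 The Threshold

**Theorem 11.** *Let $5\le s\le n^{1/12}$ and $|R|\le|B|$. With high probability, the popular outcomes of the random game are exactly its isolating outcomes. Consequently*
$$\Pr[\text{a popular outcome exists}]=\Phi\!\left(\frac{n-(2s-1)|R|}{\sqrt{|B|}}\right)+o(1),$$
*where $\Phi$ is the standard normal distribution function.*

*Proof.* Isolating outcomes are popular by Lemma 2. For the converse we distinguish two ranges.

1. Let $|R|<|B|/(4s)$. With high probability at least $|B|/3$ agents are willing. In any outcome, at most $(s-1)|R|<|B|/4$ blue agents share a room with a red agent. So at least $|B|/12\ge s^2$ willing agents are in kind $0$, and Lemma 3 applies.

2. Let $|R|\ge|B|/(4s)$. With high probability the game is typical. Suppose that arbitrarily large typical games had popular outcomes that are not isolating. They would form a sequence as in Section 6.1 with $\ell=1$. Lemma 10 shows that some kind is closed, and Lemma 9 then gives a contradiction.

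The number of willing agents is binomial with parameters $|B|$ and $1/2$. An isolating outcome exists exactly when this number is at least $(s-1)|R|$. The formula follows from the central limit theorem. ∎

## 7 Room Sizes Three and Four

It remains to show that the exceptions in Lemma 10 occur. In this section $s$ is fixed, the games are typical, and $t$ denotes the limit of $|R|/|B|$. We put $u=|B|/s$.

**Lemma 12.** *Let $s=3$ and $t\in(\frac35,\frac34)\cup(\frac78,1]$. For large $n$, a popular outcome exists.*

*Proof.* An outcome is popular if it maximises the number of agents in their first choice and gives everyone else their second choice. Indeed, an agent can then gain only by obtaining its first choice, and any agent who gives up its first choice loses. We construct such an outcome from Table 2.

| $t$ | $(\lambda,\mu)$ | $(a_1,a_2,a_3)$ | $(b_0,b_1,b_2)$ | $y^*=(y^*_0,y^*_1,y^*_2,y^*_3)$ |
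|---|---|---|---|---|
| $(\frac35,\frac34)$ | $(\frac12,0)$ | $(\frac12,0,\frac12)$ | $(0,0,1)$ | $(1-\frac{5t}6,\ t,\ \frac t2,\ \frac t3)$ |
| $(\frac78,1]$ | $(\frac13,\frac13)$ | $(1,0,\frac13)$ | $(\frac13,0,1)$ | $(\frac13,\ \frac{4-2t}3,\ \frac{4t-2}3,\ \frac t3)$ |

**Table 2.** Prices and limiting censuses for $s=3$.

For each colour and feasible kind, let $x$ be the number of seats in a census $y$, let $f$ be the number of agents ranking the kind first, and let $p$ be the price. The largest number of first choices that $y$ allows is $\sum\min(x,f)$. We have
$$\min(x,f)=px+(1-p)f-\big[p(x-f)^++(1-p)(f-x)^+\big].$$
All room inequalities in Table 2 are equalities, so $\sum px$ does not depend on $y$. Maximising the number of first choices therefore means minimising the sum $L(y)$ of the bracketed terms.

Some census equals $uy^*+o(n)$: form slightly fewer rooms of each kind, and group the remaining $o(n)$ agents arbitrarily. Substitution shows that it has $L=o(n)$. Hence a minimiser $y$ also has $L(y)=o(n)$, and so $x=f+o(n)$ at the two prices lying strictly between $0$ and $1$. These two equations and the sizes of the colours imply $y=uy^*+o(n)$.

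Put every agent in its first choice, and then move agents from overfull to underfull kinds until the seats of $y$ are exactly filled. In units of $u$, the nonzero limiting movements are as follows.

- In the first row, $2t-1$ blue agents move from $2$ to $1$, and $2-5t/2$ move from $2$ to $0$. Both amounts are less than $1/2$.
- In the second row, $(5t-4)/3<t/2$ red agents move from $1$ to $2$, and $(5-4t)/3<1/2$ blue agents move from $2$ to $1$.

Each blue ranking has limiting size $1/2$, and each red ranking has limiting size $t/2$. All the movements, including those of size $o(n)$, can therefore be made by agents going to their second choice. ∎

**Lemma 13.** *Let $s=4$ and $t\in(\frac9{20},\frac34)$. For large $n$, a popular outcome exists.*

*Proof.* Take $\lambda=1$, $\mu=0$,
$$(a_1,a_2,a_3,a_4)=(1,0,\tfrac23,1),\qquad(b_0,b_1,b_2,b_3)=(0,0,1,1).$$
All room inequalities are equalities. Start with every agent in its first choice, and allow the following movements, measured in units of $u$.

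- For $i\in\{1,4\}$, an amount $e_i\in[0,t/2]$ of red agents who prefer $2$ to $3$ moves from $i$ to $2$.
- For $i\in\{2,3\}$ and $j\in\{0,1\}$, an amount $f_{ij}\in[0,1/2]$ of blue agents whose best kind in $\{0,1\}$ is $j$ moves from $i$ to $j$.

Both the moved and the unmoved agents have slack $0$. The mixed kinds have the correct proportions when
$$3(t-e_1)=1+f_{21}+f_{31},\qquad t+e_1+e_4=1-f_{20}-f_{21},\qquad \tfrac t3=1-f_{30}-f_{31}.$$

| $t$ | $e_1$ | $e_4$ | $f_{20}$ | $f_{21}$ | $f_{30}$ | $f_{31}$ |
|---|---|---|---|---|---|---|
| $9/20$ | $0$ | $1/20$ | $1/2$ | $0$ | $1/2$ | $7/20$ |
| $3/5$ | $1/10$ | $1/10$ | $1/10$ | $1/10$ | $2/5$ | $2/5$ |
| $3/4$ | $1/4$ | $0$ | $0$ | $0$ | $1/4$ | $1/2$ |

**Table 3.** Three solutions for $s=4$.

The middle row of Table 3 satisfies all the bounds strictly. Convex combinations therefore give a solution with strict bounds for every $t\in(\frac9{20},\frac34)$. Let $y^*$ be the corresponding limiting census, all of whose entries are positive.

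We now round this solution. Let $r_3$ be the number of red agents with first choice $3$. Put $y_3=\lfloor r_3/3\rfloor$, $y_2=\lfloor uy_2^*\rfloor$ and $y_4=\lfloor uy_4^*\rfloor$. Determine $y_1$ from $|R|$, and $y_0$ from the number of rooms. Then $y$ is an integer census and $y=uy^*+o(n)$.

Send the $r_3-3y_3\le2$ surplus red agents of kind $3$ to kind $2$, and move $\lfloor uf_{31}\rfloor$ blue agents from $3$ to $1$. The seats of $y$ determine the other five movements. These are integers within $o(n)$ of their planned values, so the strict bounds ensure that they can be made.

Only the surplus red agents of kind $3$ can have positive slack, and each has slack at most $1/3$. By Lemma 1 the margin is at most $2/3$. Since it is an integer, it is $0$. ∎

**Theorem 14.** *Fix $s\ge3$, and consider random games with $|R|\le|B|$ and $|R|/n\to\rho$. Let $T_s$ be as in Table 1.*

1. *If $\rho$ lies in the interior of $T_s$ relative to $[0,\frac12]$, then a popular outcome exists with high probability.*
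2. *If $\rho\notin T_s$, then there is $\gamma>0$ such that, with high probability, every outcome has margin at least $\gamma n$.*

*Proof.* Put $t=\rho/(1-\rho)$, and let $W_s=\emptyset$ for $s\ge5$. Then $\rho\in T_s$ if and only if $t\in[0,\frac1{2s-2}]\cup W_s$.

If $t<1/(2s-2)$, then with high probability at least $(s-1)|R|$ agents are willing, and Lemma 2 applies. Lemmas 12 and 13 cover the rest of the first claim.

If the second claim failed for every $\gamma>0$, we could choose a sequence of typical games with outcomes of margin less than $\ell=o(n)$. Lemmas 9 and 10 would then give $t\in[0,\frac1{2s-2}]\cup W_s$, contrary to $\rho\notin T_s$. ∎

## 8 Conclusion

For independent uniform strict rankings and every fixed room size $s\ge3$, we have determined the minority shares at which a large game has a popular outcome, except at the seven transition points for $s=3$ and $s=4$. For $5\le s\le n^{1/12}$ we have also determined, with high probability, the popular outcomes themselves. None of them lets two minority agents share a room.

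We have not tried to optimise the exponent $1/12$, and we do not know how large the rooms can be before Theorem 11 fails. It would also be interesting to find the thresholds for random single-peaked or trichotomous preferences, and to describe the mixed popular outcomes of [7] in the range where no popular outcome exists.
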